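# The tensor linearity condition and minimax estimation of the central tensor subspace

Claude

*Autonomous unpublished manuscript*

**Abstract**

Tensor sliced inverse regression (SIR) assumes a linearity condition along each mode of the predictor and does not require a Kronecker covariance. We ask how much this condition itself reveals about the central tensor subspace, and we measure the amount by a gap γ that vanishes for Kronecker covariances. Let $n$ be the sample size, $p$ the largest mode dimension and $u$ the number of entries. We consider well-conditioned predictors with Gaussian-type concentration, large mode dimensions, fixed structural dimensions, nondegenerate inverse means and $n\gtrsim p$. For γ below a constant and sufficiently many slices, the minimax rate is

$$\min\Big\{\sqrt{\frac pn},\ \frac{p}{\gamma\sqrt{nu}}+\frac{p}{\gamma^2n}\Big\}.$$

Tensor SIR has error of order $\sqrt{p/n}$ throughout this class, and one linear correction attains the minimax rate. For fixed γ and $n\le u$, the optimal error is thus the square of the tensor SIR error. If a stronger gap is bounded away from zero and $p^2\lesssim u$, the optimal rate is attained in polynomial time without any responses.

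*AMS subject classifications:* 62B05, 62C20, 62H12

*Keywords:* Sufficient dimension reduction; Sliced inverse regression; Linearity condition; Central tensor subspace; Minimax rate

## 1. Introduction

Sliced inverse regression [14] estimates the central subspace from the inverse mean $\mathrm E(X|Y)$. It relies on the linearity condition, which asks that $\mathrm E(X|B^TX)$ be linear in $B^TX$ for a basis $B$ of that subspace. For a vector $X\in\mathbb R^p$ the condition does not tie $B$ to $\mathrm{cov}(X)$, since a normal vector satisfies it for every $B$. The subspace must then be learned from the responses. With fixed structural dimension and signal strength, the optimal error is $\sqrt{p/n}$ [16].

Dimension reduction for array-valued predictors was formulated by Li et al. [13]. Later proposals include longitudinal SIR [19], principal support matrix machines [12], multilinear inverse models [10] and nonlinear reductions [15]. Several of these assume a Kronecker covariance. Ding and Cook [8] introduced tensor SIR, which instead imposes a linearity condition on each mode; the two-mode condition also appears in Kim [11]. They observed that it can hold without Kronecker structure, and they studied root-$n$ asymptotics in fixed dimension. It does not seem to have been asked what the condition says about the target subspace when the covariance is not Kronecker, or how accurately the subspace can then be estimated.

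In this paper we answer both questions. The mode-wise condition forces a projection representing the target to commute with the standardized covariance. For almost every compatible covariance, if all mode dimensions are at least three, this leaves two candidates in each mode: the target and a complement. We quantify this information by a gap γ and find the minimax rate under the assumptions of Section 4. When γ is fixed and $p\lesssim n\le u$, the rate is $p/n$, whereas tensor SIR has error $\sqrt{p/n}$. The improvement occurs although the covariance has order $u^2$ unknown parameters and its sample version may be singular. If a stronger gap is bounded below and $p^2\lesssim u$, discarding all responses does not change the rate.

Section 2 studies the linearity condition for matrix predictors. Section 3 treats general tensors and describes the estimators. Section 4 gives upper and lower bounds, and Section 5 relates them to other work. Examples and discussion follow in Sections 6 and 7. Proofs are in the Appendix.

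## 2. The linearity condition for two-mode predictors

All predictors have mean zero and a nonsingular covariance matrix. We write $P_B$ for the orthogonal projection onto $\mathrm{Span}(B)$, $\|\cdot\|$ for the operator norm, and $\langle\cdot,\cdot\rangle$ and $\|\cdot\|_{\rm F}$ for the Frobenius inner product and norm. Also, $[A,A']=AA'-A'A$.

### 2.1. A review of tensor SIR

Let $\mathcal X\in\mathbb R^{p_1\times\cdots\times p_m}$ with $m\ge2$. Put $u=\prod_kp_k$, $q_k=u/p_k$, $p=\max_kp_k$ and $\Sigma=\mathrm{cov}[\mathrm{vec}(\mathcal X)]$. Let $\mathbf X_{(k)}\in\mathbb R^{p_k\times q_k}$ be the $k$-th unfolding and let $\Omega_k=q_k^{-1}\mathrm E(\mathbf X_{(k)}\mathbf X_{(k)}^T)$.

The central tensor subspace (CTS) is the smallest subspace $\mathcal S=\mathrm{Span}(B_m\otimes\cdots\otimes B_1)$ for which
$$Y\perp\!\!\!\perp\mathcal X\mid\mathcal X\times_1B_1^T\cdots\times_mB_m^T.$$
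Here $B_k\in\mathbb R^{p_k\times d_k}$ is semi-orthogonal, and we take $1\le d_k<p_k$. The tensor linearity condition [8, (11)] requires matrices $A_k$ with
$$\mathrm E(\mathbf X_{(k)}\mid B_k^T\mathbf X_{(k)})=A_kB_k^T\mathbf X_{(k)},\qquad k=1,\dots,m.\tag{1}$$

Suppose that $Y$ has been sliced into $H$ categories, with probabilities $\pi_s$ and inverse means $\mu_s=\mathrm E(\mathcal X|Y=s)$. Under (1), the columns of $\mu_{s(k)}$ lie in $\mathrm{Span}(\Gamma_k)=\mathrm{Span}(\Omega_kB_k)$ [8, (14)]. Given slice proportions $\hat\pi_s$ and slice means $\bar{\mathcal X}_s$, tensor SIR minimizes
$$\sum_s\hat\pi_s\|\bar{\mathcal X}_s-\bar{\mathcal X}_s\times_1P_{G_1}\cdots\times_mP_{G_m}\|_{\rm F}^2\tag{2}$$
over semi-orthogonal $G_k\in\mathbb R^{p_k\times d_k}$. It estimates $\mathrm{Span}(B_k)$ by $\mathrm{Span}(\hat\Omega_k^{-1}\hat\Gamma_k)$, where we always take $(\hat\Gamma_k)$ to be a global minimizer. As in [8], the loss is $\ell(\hat{\mathcal S},\mathcal S)=\|P_{\hat{\mathcal S}}-P_{\mathcal S}\|_{\rm F}$.

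### 2.2. Admissible projections

Consider the rows of a matrix predictor $\mathbf X\in\mathbb R^{p_1\times q}$. Let
$$\mathbf Z=\Omega_1^{-1/2}\mathbf X,\qquad S=\mathrm{cov}[\mathrm{vec}(\mathbf Z)],\qquad P=P_{\Omega_1^{1/2}B_1},\qquad Q=I-P.$$
We call $P\mathbf Z$ material and $Q\mathbf Z$ immaterial. For a matrix $M$ write $\bar M=I_q\otimes M$, and for $M\in\mathbb R^{p_1\times p_1}$ define
$$D_S(M)=q^{-1/2}[S,\bar M].$$
Note that $\|D_S(M)\|_{\rm F}\le2\|S\|\|M\|_{\rm F}$. An orthogonal projection in the kernel of $D_S$ is called *admissible*.

**Lemma 1.** *If (1) holds for $k=1$, then $P$ is admissible. The converse holds when $\mathbf X$ is normal.*

For a vector predictor or a Kronecker covariance, $D_S=0$ and Lemma 1 is uninformative. The next definition measures how informative it is otherwise.

**Definition 1.** The *gap* of an admissible $P$ is
$$\gamma_1=\min\{\|D_S(M)\|_{\rm F}:\ M=M^T,\ \|M\|_{\rm F}=1,\ PMP=QMQ=0\}.$$
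The *strong gap* $\gamma_1^*\le\gamma_1$ is the same minimum with $QMQ=0$ relaxed to $\mathrm{tr}(M)=0$.

**Proposition 1.** *For an admissible $P$, the following are equivalent.*

(i) *$\gamma_1=0$.*

(ii) *$P$ is not isolated among the admissible projections.*

(iii) *There are semi-orthogonal $G=PG$ and $G'=QG'$ of equal positive rank such that $P_G$ and $P_{G'}$ are admissible, and $G^T\mathbf Z$ and $G'^T\mathbf Z$ have the same covariance.*

*For a given $S$, at most $\binom{p_1}{d_1}$ admissible projections of rank $d_1$ have a positive gap.*

In (iii), the covariance contains a Kronecker block, formed by two uncorrelated copies of one covariance, that joins material and immaterial rows. Unless this remnant of Kronecker structure is present, the target belongs to a finite list that can be computed from $\Sigma$.

## 3. Multiple mode predictors

### 3.1. Identification

Applying Section 2.2 to $\mathbf X_{(k)}$ defines $S_k$, $P_k$, $Q_k$, $\gamma_k$ and $\gamma_k^*$. Let $\mathcal K$ be the cone of positive definite matrices that commute, in every mode $k$, with the projection onto the first $d_k$ coordinates. By Lemma 1, any covariance compatible with (1) is brought into $\mathcal K$ by a change of basis in each mode. In these coordinates $B_k$ consists of the first $d_k$ coordinate vectors.

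**Proposition 2.** *Suppose that $q_k\ge3$ for all $k$. For Lebesgue almost every $\Sigma\in\mathcal K$, the only admissible projections in mode $k$ are $0$, $P_k$, $Q_k$ and $I$, and $\gamma_k^*>0$. If also $d_k\ne p_k/2$ for all $k$, then under (1) such a $\Sigma$ and the dimensions $d_k$ determine the CTS.*

### 3.2. Methodology

Lemma 1 suggests moving an initial estimate in a direction that reduces $\|D_{S_k}(M)\|_{\rm F}^2$. Inserting a single sample covariance in this squared norm would add a bias, so we use the inner product of two independent estimates. Split an iid sample of size $n$ into three parts of equal size, up to rounding. For each mode proceed as follows.

1. Compute $\hat\Omega_k$ from the first part.
2. From the second and third parts compute the second moment matrices $\hat S_1$ and $\hat S_2$ of $\mathrm{vec}(\hat\Omega_k^{-1/2}\mathbf X_{(k)})$. On symmetric matrices, let $\hat L$ be the symmetric bilinear form with
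$$\hat L(M,M)=\langle D_{\hat S_1}(M),D_{\hat S_2}(M)\rangle.$$
3. Obtain a pilot estimate $\tilde B_k$ from the first part. Put $\tilde P=P_{\hat\Omega_k^{1/2}\tilde B_k}$, $\tilde Q=I-\tilde P$ and
$$\mathcal T=\{K=K^T:\tilde PK\tilde P=\tilde QK\tilde Q=0\}.$$
4. Let $\hat M$ minimize $\hat L(M,M)$ over $\tilde P+\mathcal T$, and let $\hat G$ contain its leading $d_k$ eigenvectors. Estimate $\mathrm{Span}(B_k)$ by $\mathrm{Span}(\hat\Omega_k^{-1/2}\hat G)$. If $\hat L$ is not positive definite on $\mathcal T$, keep the pilot.

The minimization in step 4 is a linear system in $d_k(p_k-d_k)$ unknowns. No $u\times u$ matrix is inverted.

*Corrected tensor SIR* uses tensor SIR as the pilot. It accepts the updated CTS if that lies within distance $C_1\sqrt{p/n}$ of the pilot, and otherwise keeps the pilot. It does not require knowledge of the gap.

### 3.3. Estimation without responses

Suppose that a lower bound γ on the strong gaps is given. Split the first part of the sample again and apply steps 1 and 2 to it. Let $M_1,M_2,\dots$ be orthonormal eigenmatrices of the resulting form $\hat L$, taking all those with eigenvalue at most $\gamma^2/2$. Take $\tilde B_k$ to be $\hat\Omega_k^{-1/2}$ times the leading $d_k$ eigenvectors of
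$$\Phi=\sum_jM_j^2.$$
Steps 1–4 with this pilot define the *unsupervised estimator*. It uses only linear systems and eigendecompositions, at a cost polynomial in $n$ and $u$.

## 4. Large sample properties

We fix $m$, $d_1,\dots,d_m$, $H$ and a constant $\kappa\ge1$. Positive constants $c,C$ depend only on these quantities. The mode dimensions, the sample size and $\gamma\in(0,1]$ may vary freely. Write $x=\mathrm{vec}(\mathcal X)$.

**Assumption 1.** The CTS has dimensions $d_1,\dots,d_m$, and (1) holds.

**Assumption 2.** The eigenvalues of $\Sigma$ lie in $[1/\kappa,\kappa]$. For every symmetric $A$ with $\|A\|\le1/\kappa$,
$$\log\mathrm E\exp\{x^TAx-\mathrm{tr}(A\Sigma)\}\le\kappa\|A\|_{\rm F}^2.$$

**Assumption 3.** $Y\in\{1,\dots,H\}$ and $\pi_s\ge1/\kappa$. For each $k$, the $d_k$-th eigenvalue of $\sum_s\pi_s\mu_{s(k)}\mu_{s(k)}^T$ is at least $1/\kappa$.

**Assumption 4.** $\gamma_k\ge\gamma$ for all $k$.

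The inequality in Assumption 2 is the Hanson–Wright inequality. For suitable κ it holds for normal vectors, and more generally for bounded linear images of independent sub-Gaussian variables [20]. Assumption 3 is a quantitative coverage condition. Let $\mathcal P(\gamma)$ be the class of laws of $(\mathcal X,Y)$ that satisfy Assumptions 1–4, and put
$$r=\frac{p}{\gamma\sqrt{nu}}+\frac{p}{\gamma^2n}.$$

We first show that tensor SIR gains nothing in rate from a positive gap.

**Theorem 1.** *Let Assumptions 1–3 hold, with $n\ge Cp$ and $\min_kp_k\ge C$. The loss of tensor SIR is at most $C\sqrt{p/n}$ with probability at least $1-e^{-p}$. It is at least $c\sqrt{p/n}$ with probability at least $c$.*

The correction squares the error of its pilot, up to a noise term of order $r$.

**Proposition 3.** *Let Assumptions 1, 2 and 4 hold, with $r\le c$, and let δ be the loss of the pilot. Outside an event of probability $e^{-p}$, if $\delta\le c$, then steps 1–4 give loss at most $C(r+\delta^2/\gamma)$.*

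**Theorem 2.** *Let Assumptions 1–4 hold, with $n\ge Cp$, and let $C_1$ be a sufficiently large constant. With probability at least $1-e^{-p}$, corrected tensor SIR satisfies*
$$\ell(\hat{\mathcal S},\mathcal S)\le C\min\{\sqrt{p/n},\,r\}.$$

Every term of this bound is necessary, even for normal predictors.

**Theorem 3.** *Let $H\ge2\prod_kd_k$, and let κ be sufficiently large in terms of $H$. If $\gamma\le c$ and $\min_kp_k\ge C$, then for every $n$,*
$$\inf_{\hat{\mathcal S}}\ \sup_{\mathcal P(\gamma)}\ \Pr\Big[\ell(\hat{\mathcal S},\mathcal S)\ge c\min\{1,\sqrt{p/n},\,r\}\Big]\ge\frac18,$$
*where the infimum is over all estimators based on $n$ predictor–response pairs. If $p^2\le\kappa u$, the bound also holds over the subclass on which $\gamma_k^*\ge\gamma$ for all $k$.*

Under the conditions of Theorems 1–3, tensor SIR therefore fails to be rate optimal exactly when
$$\gamma^2\gg p/u+\sqrt{p/n}.$$
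For fixed γ the minimax rate is
$$\frac{p}{\sqrt{n\min(n,u)}}.\tag{3}$$
It is the square of the tensor SIR rate when $n\le u$. For larger $n$ it is a root-$n$ rate, smaller than that of tensor SIR by the factor $\sqrt{u/p}$.

**Theorem 4.** *Let Assumptions 1 and 2 hold, with $\gamma_k^*\ge\gamma$ for all $k$. Suppose that $p^2\le\kappa u$, $\min_kp_k\ge C$ and $n\ge Cp/\gamma^4$. With probability at least $1-e^{-p}$, the unsupervised estimator satisfies*
$$\ell(\hat{\mathcal S},\mathcal S)\le C\Big(\frac{p}{\gamma\sqrt{nu}}+\frac{p}{\gamma^5n}\Big).$$

For fixed γ this is again (3). By the last part of Theorem 3, observing the responses does not improve the minimax rate on this subclass. Theorem 4 needs no coverage condition, so it also applies when all inverse means vanish.

## 5. Connections with other methods

### 5.1. Joint block diagonalization

A projection is admissible when it reduces all cross-covariance matrices between columns of $\mathbf Z$. Finding one is a joint block diagonalization problem, of the kind met in second-order source separation [1] and in the decorrelation of matrix time series [9].

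The algebra behind Propositions 1 and 2 is familiar in that literature. Cai and Li [2] give uniqueness criteria and guarantees under deterministic perturbations. Our gaps are analogues of the moduli in the perturbation theory of [3]. The use of small eigenvalues of a commutator operator, as in Section 3.3, is due to Maehara and Murota [17]. Removing the bias of a quadratic covariance functional by multiplying independent observations is also standard [4].

Our contribution is the link with condition (1) and the sharp statistical theory. Perturbation bounds in terms of the size of $\hat S_j-S_k$ do not yield Theorem 2, because that error need not be small when $n\ll u$.

### 5.2. Envelopes

Predictor envelopes [5] gain efficiency by tying the target to a reducing subspace of the covariance. The tensor version in [24] assumes Kronecker structure. Lemma 1 shows that (1) already contains a constraint of envelope type, which becomes informative when Kronecker structure fails.

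### 5.3. Low-rank tensor estimation

The upper bound in Theorem 1 follows the usual argument for Tucker approximation [23]. For three-mode tensors in white noise, the polynomial-time guarantee in [23] corresponds to $n\gtrsim p^{3/2}$, and that paper gives evidence that this is necessary. White noise has gap zero. With a fixed strong gap and comparable mode dimensions, Theorem 4 requires only $n\gtrsim p$, for any fixed number of modes.

## 6. Examples

Let $\mathbf X$ have independent normal entries with variances $v_{ij}$, and let the material rows and columns be the leading ones. Then (1) holds. With $w_{ij}=v_{ij}/(p_2^{-1}\sum_lv_{il})$, the matrix $S_1$ is diagonal with entries $w_{ij}$, so
$$\gamma_1^2=\min_{i\le d_1<i'}\ \frac1{p_2}\sum_j(w_{ij}-w_{i'j})^2.$$
The gap stays bounded away from zero when material and immaterial rows have well separated variance profiles. Unknown rotations of the rows and columns do not change it.

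Next consider the non-Kronecker example of [8, Section 6.1], centered and with entries independent given $Y$. Write α for its mean shift. The immaterial rows are standard normal, and the first two diagonal entries of the diagonal matrix $\Omega_1$ are at most $1+\alpha^2/(4p)$. Also $\mathrm{cov}(\mathbf X_{11},\mathbf X_{22})=\alpha^2/4$. Keeping only the terms of $D_S(M)$ that involve this covariance gives
$$\gamma_1=\gamma_2\ge\frac{\alpha^2\sqrt p}{4p+\alpha^2}.$$
This exceeds $0.9$ in each of the designs $\alpha\in\{4,50\}$, $p\in\{5,10\}$. In that example, the material projections are already isolated by the covariance of the predictors.

## 7. Discussion

Away from Kronecker structure, the tensor linearity condition ties the response to directions that are distinguished by the distribution of the predictors. If the condition is believed and the gap is substantial, tensor SIR can be improved by a factor that grows with the dimension. If such a tie is implausible in an application, then so is the condition.

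Our results assume that (1) holds exactly and that the structural dimensions are known and bounded. Theorem 2 uses a global minimizer of (2), although any pilot with error $O(\sqrt{p/n})$ serves equally well. We do not claim that the power $\gamma^{-5}$ in Theorem 4 is sharp. We have not studied the estimators numerically.

## Appendix

**Proof of Lemma 1 and Proposition 1.** Condition (1) reads $\mathrm E(\mathbf Z|P\mathbf Z)=AP\mathbf Z$ for some $A$. Multiply on the right by $\mathbf Z^TP$ and use $\mathrm E(\mathbf Z\mathbf Z^T)=qI$ to get $AP=P$. Thus $\mathrm E(Q\mathbf Z|P\mathbf Z)=0$ and $\bar QS\bar P=0$, which is admissibility. For normal $\mathbf X$, admissibility makes $Q\mathbf Z$ and $P\mathbf Z$ independent, which gives the converse.

The kernel $\mathcal C$ of $D_S$ is an algebra that contains $I$ and $P$ and is closed under transposition. Hence $\gamma_1=0$ if and only if $\mathcal C$ contains a nonzero $K=QKP$.

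Given such a $K$, conjugating $P$ by $\exp\{t(K-K^T)\}$ gives a nonconstant curve of admissible projections. If there is no such $K$, then $P$ commutes with all of $\mathcal C$. It is then isolated, because distinct commuting projections are at distance at least one. So (i) and (ii) are equivalent. Projections with positive gap commute with each other and are simultaneously diagonal, which gives the count.

Given $K$ as above, its polar factor $V=K\{(K^TK)^\dagger\}^{1/2}$ lies in $\mathcal C$. Write $V=G'G^T$, with $P_G=V^TV$ and $P_{G'}=VV^T$. Both projections are admissible. Since $G'=VG$ and $\bar V$ commutes with $S$, we have $\bar G'^TS\bar G'=\bar G^TS\bar G$, which is (iii). Conversely, (iii) gives $S\bar G=\bar GS'$ and $S\bar G'=\bar G'S'$ for the common covariance $S'$. Hence $G'G^T\in\mathcal C$ and $\gamma_1=0$. □

**Proof of Proposition 2.** For $\Sigma\in\mathcal K$, the matrix $\Omega_k$ is block diagonal, so $P_k$ is the coordinate projection. The kernel of $D_{S_k}$ contains $P_k$ and $Q_k$. The map $D_{S_k}$ is real analytic in $\Sigma$ on the convex, relatively open set $\mathcal K$, so its rank is maximal almost everywhere. It suffices to find, for each $k$, one $\Sigma$ for which the kernel has dimension two.

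Take the columns of $\mathbf X_{(k)}$ uncorrelated, with covariances $I+\epsilon F_j$ for small $\epsilon>0$. Let $F_1$ be diagonal with distinct entries. Let $F_2$ be the adjacency matrix of two paths, on $\{1,\dots,d_k\}$ and on its complement. Let $F_3=-F_1-F_2$ and let the other $F_j$ vanish. Then $\Sigma\in\mathcal K$ and $\Omega_k=I$. A matrix commuting with $F_1$ and $F_2$ is diagonal and constant along each path, as required. □

**Preliminary bounds.** Put
$$a=p/\sqrt{nu},\qquad b=p/n.$$
Then $r=a/\gamma+b/\gamma^2$ and $\sqrt{p/(nq_k)}\le a\le\sqrt b$. In the proofs of Theorems 1, 2 and 4 and Proposition 3 we have $n\ge Cp$. "With high probability" means with probability at least $1-e^{-C'p}$, where $C'$ can be prescribed by adjusting the other constants. We freely intersect a bounded number of such events.

Let $d_*=\prod_kd_k$, and let $\delta_k$ be the Frobenius distance between the mode-$k$ projections of two product subspaces. Multiplicativity of the trace gives $\ell^2=2d_*[1-\prod_k\{1-\delta_k^2/(2d_k)\}]$. Thus
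$$\max_k\delta_k^2\le\ell^2\le d_*\sum_k\delta_k^2.$$
We may therefore work one mode at a time and drop the index $k$ from $q,d,\Omega,S,P,Q$. We also use
$$\|P_{AB}-P_{A'B'}\|_{\rm F}\le C(\|P_B-P_{B'}\|_{\rm F}+\|A-A'\|),\tag{A.1}$$
which holds for $B,B'$ of rank $d$ when $A,A'$ and their inverses are bounded.

Let $\hat\Sigma$ be the sample second moment matrix of $\mathrm{vec}(\mathbf X_{(k)})$, and let $E$ be its deviation from its mean. Assumption 2 and Chernoff's bound give, for fixed $A$,
$$\Pr\{|\langle E,A\rangle|>C(\|A\|_{\rm F}\sqrt{t/n}+\|A\|t/n)\}\le2e^{-t}.\tag{A.2}$$
The unit sphere in $\mathbb R^j$ has a $1/4$-net of at most $9^j$ points. Such nets determine the norm of a bilinear or quadratic form within a factor two [22, Section 4.4].

**Lemma 2.** *Under Assumption 2, each of the following holds with high probability.*

(i) *Let $\mathcal A$ be a fixed bilinear map on two spaces of dimension at most $Cp$, equipped with Euclidean seminorms, such that $\|\mathcal A(v,w)\|_{\rm F}\le|v||w|$. Then $|\langle E,\mathcal A(v,w)\rangle|\le C\sqrt b\,|v||w|$ for all $v,w$.*

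(ii) *$\|\hat\Omega-\Omega\|\le Ca$.*

(iii) *$\|E\bar M\|_{\rm F}\le C\sqrt{qu/n}\,\|M\|_{\rm F}$ for all $M$.*

*Proof.* For (i), factor out the null spaces of the seminorms and apply (A.2) on nets with $t=Cp$. For (ii), take $\mathcal A(v,w)=q^{-1/2}I_q\otimes vw^T$.

A net with $t=Cu$ gives $\|E\|\le C(\sqrt{u/n}+u/n)$. This proves (iii) when $n\ge u$. When $n<u$, use
$$\|\hat\Sigma\bar M\|_{\rm F}^2\le\|\hat\Sigma\|\,q\,\mathrm{tr}(M^T\hat\Omega M)\le C(u/n)q\|M\|_{\rm F}^2,$$
together with the bound $\kappa\sqrt q\|M\|_{\rm F}$ for the population term. □

**Proof of Theorem 1.** With high probability $|\hat\pi_s-\pi_s|\le C\sqrt b$ for all $s$. Form the stacks of $H$ tensors
$$\hat T=(\hat\pi_s^{1/2}\bar{\mathcal X}_s)_s,\qquad T=(\hat\pi_s^{-1/2}\pi_s\mu_s)_s,\qquad\Xi=\hat T-T.$$
Each $\hat\pi_s^{1/2}\Xi_s$ is a centered average of the tensors $\mathcal X_i1(Y_i=s)$, whose linear forms are sub-Gaussian by Assumption 2. Using $1/(2m)$-nets in each mode, its inner products with all unit rank-one tensors are at most $C\sqrt b$, with high probability. A tensor of multilinear rank at most $(2d_1,\dots,2d_m)$ is a combination of at most $2^md_*$ orthonormal rank-one tensors. Therefore
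$$|\langle\Xi,F\rangle|\le C\sqrt b\,\|F\|_{\rm F}\tag{A.3}$$
for every stack $F$ of such tensors.

Let $T+F$ be the fitted stack from (2). It is a best approximation to $\hat T$ among stacks whose mode-$k$ unfoldings, concatenated over slices, have rank at most $d_k$ for all $k$. Comparison with $T$ gives $\|F\|_{\rm F}^2\le2\langle\Xi,F\rangle$, and so $\|F\|_{\rm F}\le C\sqrt b$.

Now identify stacks with their concatenated unfoldings. We have $(I-P_{\hat\Gamma})T=-(I-P_{\hat\Gamma})F$, and the $d$-th singular value of $T$ is at least $c$. Hence $\|P_{\hat\Gamma}-P_\Gamma\|_{\rm F}\le C\sqrt b$. Lemma 2(ii) and (A.1) give the upper bound. This part does not use $\min_kp_k\ge C$.

For the lower bound, choose a mode with $p_k=p$. Left multiplication of the fit by $I+tG$, for any square $G$, preserves the rank constraints. Differentiating at $t=0$ yields $(\Xi-F)(T+F)^T=0$. With $R=I-P_\Gamma$, this gives
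$$R\,\Xi T^T=RF(T+F)^T-R\,\Xi F^T.$$
Here $RF=RP_{\hat\Gamma}(T+F)$ and $\|T+F\|_{\rm F}\le C$. By (A.3),
$$\|\Xi F^T\|_{\rm F}=\sup_{\|G\|_{\rm F}=1}\langle\Xi,GF\rangle\le Cb.$$
Consequently
$$\|R\,\Xi T^T\|_{\rm F}\le C\|P_{\hat\Gamma}-P_\Gamma\|_{\rm F}+Cb\le C(\ell+a+b).\tag{A.4}$$

The matrix on the left is $\sum_s\pi_sR\bar{\mathbf X}_{s(k)}\mu_{s(k)}^T$. Each summand has norm at most $C\sqrt b$, again by (A.3). Replacing $\pi_s$ by $\hat\pi_s$ thus changes the sum by at most $Cb$. The result is the sample mean $\bar\xi$ of $\xi=R\mathbf X_{(k)}\mu_{Y(k)}^T$, and $\mathrm E\xi=0$.

The quadratic form $\|R\mathbf X_{(k)}\mu_{s(k)}^T\|_{\rm F}^2$ has mean at least $(p-d)\|\mu_s\|_{\rm F}^2/\kappa$ and standard deviation at most $C\sqrt p\,\|\mu_s\|_{\rm F}^2$. Multiply it by $1(Y=s)$, apply the Cauchy–Schwarz inequality and sum over $s$. This gives $\mathrm E\|\xi\|_{\rm F}^2\ge cp$, so $\mathrm E\|\bar\xi\|_{\rm F}^2\ge cb$.

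The matrix ξ lies in a fixed space of dimension at most $pd$ and has sub-Gaussian coordinates. Hence $\mathrm E\|\bar\xi\|_{\rm F}^4\le Cb^2$. By the Paley–Zygmund inequality, $\|\bar\xi\|_{\rm F}\ge c\sqrt b$ with probability at least $c$. Finally, $a=\sqrt{b/q}$ in this mode, so $a+b$ is a small multiple of $\sqrt b$. The lower bound follows from (A.4). □

**Proof of Proposition 3 and Theorem 2.** Condition on the first part of the sample, on the event $\|\hat\Omega-\Omega\|\le Ca$. The vector $\mathrm{vec}(\hat\Omega^{-1/2}\mathbf X_{(k)})$ satisfies Assumption 2 with another constant. Let $\tilde S$ be its covariance, and put
$$E_j=\hat S_j-\tilde S,\qquad\|M\|_*=\|D_{\tilde S}(M)\|_{\rm F}.$$
Then $\|\tilde S-S\|\le Ca$, so $\|P\|_*\le Ca$ by Lemma 1. Also $\tilde\delta=\|\tilde P-P\|_{\rm F}\le C(\delta+a)$.

For $K\in\mathcal T$, let $K'=PKQ+QKP$. Then $\|K-K'\|_{\rm F}\le4\tilde\delta\|K\|_{\rm F}$. Since $S$ commutes with $\bar P$, the matrices $D_S(K')$ and $D_S(K-K')$ occupy different blocks and are orthogonal. Using $\tilde\delta\le c$ and $a\le c\gamma$, we obtain
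$$\|K\|_*\ge\{\gamma(1-4\tilde\delta)-Ca\}\|K\|_{\rm F}\ge\tfrac12\gamma\|K\|_{\rm F}.\tag{A.5}$$

Next we control $\hat L$ on $\mathcal U=\mathcal T+\mathbb R\tilde P$, which has dimension at most $pd$. For symmetric $M$,
$$\langle D_E(M),A\rangle=q^{-1/2}\langle E,[A,\bar M]\rangle,\qquad\|[A,\bar M]\|_{\rm F}\le2\|A\|_{\rm F}\|M\|_{\rm F}.$$
Apply Lemma 2(i) with $A=D_{\tilde S}(M')$. For all $M,M'\in\mathcal U$, it gives
$$|\langle D_{E_j}(M),D_{\tilde S}(M')\rangle|\le Ca\|M\|_{\rm F}\|M'\|_*.$$
By Lemma 2(iii), $\|D_{E_2}(M')\|_{\rm F}\le C\sqrt{u/n}\,\|M'\|_{\rm F}$. Conditionally on $E_2$, Lemma 2(i) then gives
$$|\langle D_{E_1}(M),D_{E_2}(M')\rangle|\le C\sqrt{\frac{p}{nq}}\sqrt{\frac un}\,\|M\|_{\rm F}\|M'\|_{\rm F}\le Cb\|M\|_{\rm F}\|M'\|_{\rm F}.$$
Thus, with high probability, uniformly on $\mathcal U$,
$$\begin{aligned}&|\hat L(M,M')-\langle D_{\tilde S}(M),D_{\tilde S}(M')\rangle|\\&\qquad\le C\{a\|M\|_*\|M'\|_{\rm F}+a\|M\|_{\rm F}\|M'\|_*+b\|M\|_{\rm F}\|M'\|_{\rm F}\}.\end{aligned}\tag{A.6}$$
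By (A.5), $\hat L(K,K)\ge(1-Cr)\|K\|_*^2\ge\|K\|_*^2/2$ on $\mathcal T$. In particular $\hat M$ is well defined.

Let $M_0=\tilde P+\tilde PP\tilde Q+\tilde QP\tilde P$. Then $P-M_0=\tilde QP\tilde Q-\tilde PQ\tilde P$. Each of these two terms is positive semidefinite with trace $\tilde\delta^2/2$. Hence $\|P-M_0\|_{\rm F}\le\tilde\delta^2$ and $\|M_0\|_*\le C(a+\delta^2)$.

The difference $\Delta=\hat M-M_0$ lies in $\mathcal T$, so $\hat L(\Delta,\hat M)=0$. By (A.5) and (A.6),
$$\tfrac12\|\Delta\|_*^2\le-\hat L(\Delta,M_0)\le C\|\Delta\|_*(a+\delta^2+b/\gamma).$$
Another use of (A.5) gives $\|\hat M-P\|_{\rm F}\le C(r+\delta^2/\gamma)$. Since $P_{\hat G}$ is a nearest rank-$d$ projection to $\hat M$, we have $\|P_{\hat G}-P\|_{\rm F}\le2\|\hat M-P\|_{\rm F}$. Now (A.1) proves Proposition 3.

For Theorem 2, the pilot has $\delta^2\le Cb$, so $\delta^2/\gamma\le Cr$. If $r\le\sqrt b$, the update has loss at most $Cr$ and is accepted when $C_1$ is large. If $r>\sqrt b$, the acceptance rule guarantees loss at most $(C+C_1)\sqrt b$. □

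**Proof of Theorem 3.** We put an inverse Wishart prior on the covariance of the immaterial entries. We then compute the Fisher information for a rotation of the CTS, after that covariance has been integrated out. Assume $p_1=p$ and $p_k\ge2d_k$.

*Step 1: the model.* Let $B_k$ consist of the first $d_k$ coordinate vectors. Call the entries with all indices $i_k\le d_k$ the *core*, and those with all $i_k>d_k$ the *corner*. The corner has $N=\prod_k(p_k-d_k)$ entries. Set
$$\nu=\lfloor N/(2^{m+1}\gamma)^2\rfloor,\qquad\sigma=\sqrt{N/\nu},\qquad\rho=\nu-N-1,$$
so that $2^{m+1}\gamma\le\sigma\le2^{m+2}\gamma$.

Let $W=G_1G_1^T$, with $G_1\in\mathbb R^{N\times\nu}$ standard normal, and let $\Psi=\rho W^{-1}$. Then $\mathrm E\Psi=I$. Given Ψ, let $\mathcal X$ be normal with covariance Ψ on the corner, and let its other entries be independent standard normal variables.

Let $Y=(J,\mathrm{sign}(\mathcal X_J+e))$, where $J$ is a uniform core index and $e$ is standard normal, both independent of everything else. If $H>2d_*$, split one category into equally likely pieces at random.

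The CTS is $\mathrm{Span}(B_m\otimes\cdots\otimes B_1)$, and (1) holds by independence. The inverse means are $\pm\pi^{-1/2}$ times the coordinate tensors of the core. Hence Assumption 3 holds for large κ.

*Step 2: the gaps.* We show that Assumptions 2 and 4 hold with prior probability at least $0.9$. Let $\eta>0$ be a small constant depending on $m$, and take γ small enough that $\sigma\le\eta$. Let $A$ be the traceless part of $W/\nu$. For large $N$, with probability at least $0.95$,
$$\|W/\nu-I\|\le5\sigma,\qquad|\mathrm{tr}(W)/(N\nu)-1|\le\eta\sigma,\qquad\mathrm{tr}(A^2)\ge0.8N\sigma^2.$$
The first bound holds because the singular values of $G_1$ lie in $\sqrt\nu\pm2\sqrt N$ with probability at least $1-2e^{-N/2}$ [6, Theorem II.13]. The other two follow from Chebyshev's inequality. Indeed, $\mathrm{tr}(W)$ is $\chi^2_{N\nu}$, and the sum of squared off-diagonal entries of $W/\nu$ has mean $(N-1)\sigma^2$ and variance $O(\sigma^4)$. On this event,
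$$\|\Psi-(I-A)\|\le C\eta\sigma,\tag{A.7}$$
and Assumption 2 holds.

Fix a mode, and put $p'=p_k-d_k$ and $q'=N/p'\ge2^{1-m}q_k$. For symmetric $M\in\mathbb R^{p'\times p'}$ of unit Frobenius norm, write $\bar M=I_{q'}\otimes M$ and
$$f_1=\frac{\mathrm{tr}(A\bar M^2)}{\sigma q'},\qquad f_2=\frac{\mathrm{tr}(A^2\bar M^2)}{\sigma^2q'},\qquad f_3=\frac{\mathrm{tr}(A\bar MA\bar M)}{\sigma^2q'}.$$
Given the spectrum of $W$, we may write $A=U\Lambda U^T$ with $U$ uniform on $SO(N)$. Then $\mathrm Ef_1=0$ and $\mathrm Ef_2\ge0.8$. Rotation invariance gives
$$\mathrm E(A_{ij}A_{hl})=\frac{\mathrm{tr}(A^2)}{N^2+N-2}\Big(\delta_{ih}\delta_{jl}+\delta_{il}\delta_{jh}-\frac2N\delta_{ij}\delta_{hl}\Big),$$
so $|\mathrm Ef_3|\le C/N$ when $\mathrm{tr}(M)=0$.

A λ-Lipschitz function on $SO(N)$, in the Frobenius metric, deviates from its mean by more than η with probability at most $2\exp(-cN\eta^2/\lambda^2)$ [18, Theorem 5.17]. Each $f_i$ has $\lambda\le C/\sqrt{q'}$. Its deviation probability is therefore at most $2\exp(-c\eta^2p'q'^2)$.

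Both $f_1$ and $f_2$ are linear in $M^2$, which is a convex combination of matrices $ww^T$. A net of $9^{p'}$ unit vectors shows that they are uniformly within $2\eta$ of their means once $q'$ is large.

If $p^2\le\kappa u$, then $p'\le2^m\kappa q'$. A net of at most $9^{p'^2}$ matrices then gives the same conclusion for $f_3$ on traceless matrices. For large $\min_kp_k$, the total failure probability over all modes is below $0.05$.

The bound on $f_1$ and (A.7) give $\|\Omega_k-I\|\le C\eta\sigma$. Hence $\|S_k-(I-A)\|\le C\eta\sigma$, where $A$ is extended by zero outside the corner. Also, $P_k$ is the coordinate projection. For
$$M=\begin{pmatrix}0&K^T\\K&M_0\end{pmatrix},\qquad M_0=M_0^T,\quad\mathrm{tr}(M_0)=0,$$
direct expansion gives
$$\|[A,I_{q_k}\otimes M]\|_{\rm F}^2=2\,\mathrm{tr}\{A^2(I_{q'}\otimes KK^T)\}+2\,\mathrm{tr}(A^2\bar M_0^2)-2\,\mathrm{tr}(A\bar M_0A\bar M_0).$$
When $M_0=0$, this is at least $\sigma^2q'\|M\|_{\rm F}^2/2$. The same holds for all traceless $M_0$ when the bound on $f_3$ is available. Thus
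$$\gamma_k\ge\sigma(2^{-m/2}-C\eta)\ge\gamma,$$
and likewise $\gamma_k^*\ge\gamma$ if $p^2\le\kappa u$.

*Step 3: the score of the mixture.* Use the unconditioned prior, with one Ψ common to all observations. Let $Z\in\mathbb R^{N\times n}$ contain the $n$ corners, and put $L=\nu+n$. Integrating out Ψ gives the density
$$f(Z)\propto\det(\rho I+Z^TZ)^{-L/2}.$$
Therefore
$$-\nabla\log f=LZ(\rho I+Z^TZ)^{-1}=\mathrm E(\Psi^{-1}Z\mid Z).$$
Let $R=-\nabla\log f-Z$. Since $\mathrm E\langle-\nabla\log f,Z\rangle=\mathrm E\|Z\|_{\rm F}^2=nN$, we have
$$\mathrm E\|R\|_{\rm F}^2=\mathrm E\|\nabla\log f\|_{\rm F}^2-nN.$$

Write $Z=\Psi^{1/2}G_2$ with $G_2$ standard normal, and let $\Theta=Z^TZ/\rho=G_2^TW^{-1}G_2$. The projection Π onto the row space of $(G_1,G_2)$ is uniform of rank $N$ in $\mathbb R^L$. Its last $n\times n$ diagonal block is $\Pi_{22}=\Theta(I+\Theta)^{-1}$. Hence
$$\|\nabla\log f\|_{\rm F}^2=\frac{L^2}\rho\,\mathrm{tr}(\Pi_{22}-\Pi_{22}^2)=\frac{L^2}\rho\|\Pi_{21}\|_{\rm F}^2.$$
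Each of the $n\nu$ entries of $\Pi_{21}$ has second moment $N(L-N)/\{L(L-1)(L+2)\}$. Substituting and simplifying,
$$\mathrm E\|R\|_{\rm F}^2=nN\,\frac{L(N+1)(n+1)+2\rho}{\rho(L-1)(L+2)}\le\frac{Cn^2N^2}{\nu(\nu+n)}\le\frac{Cp^2}{r^2}.\tag{A.8}$$
The last step uses $N\le u$, $\sigma\le C\gamma$ and
$$\frac{\nu(\nu+n)}{n^2N^2}=\frac1{\sigma^4n^2}+\frac1{\sigma^2nN}.$$

*Step 4: information for a rotation.* Let $g$ be the mixture density of the entire labeled sample. Let $O_t$ rotate the first mode through angle $t$ in the plane spanned by the first coordinate vector $e_1$ and a unit vector $w\perp\mathrm{Span}(B_1)$. We compute the derivative of $\log(g\circ O_t)$ at zero.

In columns of the first unfolding that do not meet the corner, the predictor density is rotation invariant. In the other columns, let $V$ collect the entries of the first row over all observations. Let $Z_w$ and $R_w$ be the contractions of $Z$ and $R$ with $w$ in the first mode. The rotation moves $V$ with velocity $Z_w$ and $Z_w$ with velocity $-V$. The predictors therefore contribute
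$$-\langle V,Z_w\rangle+\langle Z_w+R_w,V\rangle=\langle R_w,V\rangle.$$
Here $V$ is standard normal and independent of $Z$. By rotation invariance of $Z$, this term has second moment $\mathrm E\|R\|_{\rm F}^2/(p-d_1)$.

Each response contributes at most one probit score, of second moment at most one. This score is multiplied by the $w$-component of a column that meets the core. These multipliers are independent standard normal variables, and they are independent of $Z$, $V$, the cores and the responses. By (A.8), the total Fisher information satisfies
$$\mathcal I\le n+Cp/r^2.$$
The rotations form a one-parameter group that preserves the dominating measure. Consequently the total variation distance obeys
$$\mathrm{TV}(g\circ O_t,g)\le\|\sqrt{g\circ O_t}-\sqrt g\|_2\le|t|\sqrt{\mathcal I}/2.\tag{A.9}$$

*Step 5: Assouad's argument.* Let $p'=p-d_1$ and $\epsilon^2=1/\{64\max(\mathcal I,p)\}$. For $\tau\in\{-1,1\}^{p'}$ put
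$$\beta_\tau=(1-p'\epsilon^2)^{1/2}e_1+\epsilon\sum_j\tau_je_{d_1+j}.$$
Rotate the first mode so that $e_1$ goes to $\beta_\tau$ while $e_2,\dots,e_{d_1}$ stay fixed. Call the resulting CTS $\mathcal S_\tau$. The unconditioned mixture does not depend on which such rotation is used, by invariance of the prior.

Neighboring sign vectors give an angle of at most $\pi\epsilon$. By (A.9), their mixtures are within total variation $\pi/16$. Now condition the prior on the event of Step 2. This changes each mixture by at most $0.1$. We obtain mixtures over the required class whose neighbors are within total variation $1/2$.

By Assouad's lemma [21, Theorem 2.12], every $\hat\tau$ has Hamming error $h(\hat\tau,\tau)$ with expectation at least $p'/4$ for some τ. Since $h\le p'$, we have $h\ge p'/8$ with probability at least $1/8$.

Finally, $\beta_\tau^T\beta_{\tau'}\ge0$, so
$$\ell(\mathcal S_\tau,\mathcal S_{\tau'})\ge\|\beta_\tau-\beta_{\tau'}\|=2\epsilon\sqrt{h(\tau,\tau')}.$$
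Choose $\hat\tau$ so that $\mathcal S_{\hat\tau}$ is nearest to $\hat{\mathcal S}$. With probability at least $1/8$,
$$\ell(\hat{\mathcal S},\mathcal S_\tau)\ge\epsilon\sqrt{p'/8}\ge c\min\{1,\sqrt{p/n},r\}.$$
The same bound must hold for some component of the mixture. □

**Proof of Theorem 4.** We analyze the pilot, using the notation of the proof of Proposition 3 for its three subsamples. Let $L_0(M,M')=\langle D_S(M),D_S(M')\rangle$. We first show that, with high probability,
$$\sup_{M=M^T,\ \|M\|_{\rm F}=1}|\hat L(M,M)-L_0(M,M)|\le C\sqrt b.\tag{A.10}$$
Replacing $S$ by $\tilde S$ in $L_0$ costs at most $Ca$. Expand
$$\hat L(M,M)=\frac2q\{\mathrm{tr}(\bar M^2\hat S_1\hat S_2)-\mathrm{tr}(\hat S_1\bar M\hat S_2\bar M)\}.$$

For the first trace it suffices, by convexity, to consider $M^2=ww^T$. Write $\hat S_1\hat S_2-\tilde S^2=E_1\hat S_2+\tilde SE_2$. By Lemma 2(iii),
$$\|\hat S_2(I\otimes vw^T)\|_{\rm F}\le C\sqrt q\,(1+\sqrt{u/n})$$
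for unit vectors $v,w$. Lemma 2(i), applied conditionally on $\hat S_2$ for the term in $E_1$, bounds the contribution of this trace by $C(a+b)$.

The error in the second trace is $\langle E_1,\bar M\hat S_2\bar M\rangle+\langle E_2,\bar M\tilde S\bar M\rangle$. Put $\theta=1+q/n$. Nets and (A.2) with $t=C(p+q)$ give
$$\sup\|\hat S_2^{1/2}(w\otimes v)\|^2\le C\theta,$$
the supremum being over unit $v\in\mathbb R^{p_k}$ and $w\in\mathbb R^q$.

If $V$ is a $p_k\times q$ matrix of unit Frobenius norm, then $MV$ has nuclear norm at most one. Thus $\bar M\,\mathrm{vec}(V)$ lies in the convex hull of the vectors $w\otimes v$. It follows that $A=\bar M\hat S_2\bar M$ satisfies, uniformly in $M$,
$$\|A\|\le C\theta,\qquad\|A\|_{\rm F}^2\le\|A\|\,\mathrm{tr}(A)\le C\theta q.$$
The same bounds hold for $\bar M\tilde S\bar M$.

Apply (A.2) on a net of symmetric matrices, with $t=C(p_k^2+p)$. The second trace contributes at most $C(\sqrt z+z)$, where
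$$z=\frac{\theta t}{nq}=\frac t{nq}+\frac t{n^2}\le Cb.$$
Here we used $p_k^2/q=p_k^3/u\le\kappa p$. This proves (A.10).

Let $\mathcal N=\{PAP+\lambda Q:A=A^T,\ \lambda\in\mathbb R\}$. Its orthogonal complement among symmetric matrices is $\{M:PMP=0,\ \mathrm{tr}(M)=0\}$, on which $L_0\ge\gamma^2$. The two spaces are also $L_0$-orthogonal. Indeed, $D_S$ maps $\mathcal N$ into the $(\bar P,\bar P)$ block and maps $\mathcal N^\perp$ into the other blocks.

Let $\mathcal V$ be the span of the selected eigenmatrices $M_j$, and put $\eta=C\sqrt b/\gamma^2$, which is small by hypothesis. The spectrum of $\hat L$ on $\mathcal V$ lies at least $\gamma^2/2$ below that of $L_0$ on $\mathcal N^\perp$. By (A.10) and the $\sin\Theta$ theorem [7], every unit element of $\mathcal V$ is within η of $\mathcal N$. In particular,
$$\dim\mathcal V\le\dim\mathcal N=d(d+1)/2+1.$$
Since $P$ lies in the kernel of $L_0$, (A.10) also shows that $P$ is within $\eta\sqrt d$ of $\mathcal V$.

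Let $N_j$ be the projection of $M_j$ onto $\mathcal N$, and let $\Phi_0=\sum_jN_j^2$. Then $\|\Phi-\Phi_0\|_{\rm F}\le C\eta$. The matrix $\Phi_0$ commutes with $P$ and is at most $C/(p_k-d)$ on the range of $Q$.

Write the projection of $P$ onto $\mathcal V$ as $\sum_jt_jM_j$, with $\sum_jt_j^2\le d$. For a unit vector $v=Pv$,
$$1-\eta\sqrt d\le\Big\|\sum_jt_jM_jv\Big\|\le\sqrt d\,(v^T\Phi v)^{1/2}.$$
So $\Phi_0\ge1/(2d)$ on the range of $P$. For large $p_k$, a second use of the $\sin\Theta$ theorem shows that the leading rank-$d$ eigenprojection of Φ is within $C\eta$ of $P$.

By (A.1), the pilot has loss $\delta\le C\sqrt b/\gamma^2$. The hypothesis $n\ge Cp/\gamma^4$ gives $\delta\le c$ and $r\le c$. Proposition 3 now bounds the final loss by $C(a/\gamma+b/\gamma^5)$. □
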